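# Admissible Learning Rates for Variable Gain Gradient Descent-based Critic Learning: A Cliff and a Parity Law under Periodic Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable gain gradient descent tunes a critic neural network at the rate $\alpha(|\hat e|^k+l)$, where $\hat e$ is the Hamilton–Jacobi–Bellman (HJB) error. It was proposed so that $\alpha$ could be large without spoiling the steady state, but its ultimate bound does not say how large. This paper answers that question for the weight dynamics with scalar leakage $\sigma$ and inactive switching terms. Suppose that the remainder in the HJB error is at most $\sigma$ and that $\alpha l\le1$. For every bounded, persistently exciting regressor and every $k\ge1$, the ultimate weight error is $O(\sigma)$, uniformly in $\alpha\le c\sigma^{-(k+1)/2}$. For generic periodic $C^1$ regressors with the sign imposed by the HJB equation, the threshold for a vanishing worst-case error depends on the parity of the number $N\ge2$ of weights. It has order $\sigma^{-(k+1)/2}$ for even $N$ and $\sigma^{-(k+1)}$ for odd $N$. For two weights the limiting error is computed explicitly. When $k>1$, the error jumps from order $\sigma$ to order one at a critical learning rate.

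## 1 Introduction

Optimal control of a nonlinear plant requires the solution of an HJB equation, which is seldom available in closed form. Adaptive dynamic programming replaces the value function by a critic neural network (NN). Input constraints were treated in this way by Abu-Khalaf and Lewis [1], online tuning by Vamvoudakis and Lewis [2], and discounted tracking by Modares and Lewis [3]. Dierks and Jagannathan [4] and Liu et al. [5] used a single critic with a switched stabilizing term. The law of [5] also contains a leakage term, which pulls the weights towards zero.

Mishra and Ghosh [6] multiplied both the gradient and the leakage by $|\hat e|^k+l$, and later carried the idea over to integral reinforcement learning [7]. Their stated advantage is that high learning rates can be used without large steady-state errors. However, the ultimate bound in [6] does not depend on the learning rate, nor does it tend to zero with the leakage.

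Related laws have a long history in adaptive estimation. Leakage is the $\sigma$-modification of Ioannou and Kokotović [8], and Narendra and Annaswamy [9] weighted the leakage alone by the error. A large constant gain is known to slow convergence [10]. Chitour, Mason and Prandi [11] found the sharp worst-case decay rate and $L_2$ gain under persistent excitation (PE). However, their results concern linear laws and the worst regressor at each gain. Rueda-Escobedo and Moreno [12] proved asymptotic stability of gradient laws driven by a power of the error, but without leakage. To the author's knowledge, the admissible learning rate has not been determined for the law of [6], and its dependence on parity has not been noticed even for constant gain.

This paper asks how large the learning rate can be before the critic stops learning the ideal weights. The main findings follow. They are stated for the weight dynamics (3), with remainder at most $\sigma$ and $\alpha l\le1$.

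(i) For all bounded PE regressors and $k\ge1$, the residual set has radius $O(\sigma)$ whenever $\alpha\le c\sigma^{-(k+1)/2}$. This fails for every $k<1$.

(ii) For generic periodic $C^1$ regressors with the HJB sign, the threshold is $\sigma^{-(k+1)/2}$ when $N$ is even and its square when $N\ge3$ is odd. The corresponding thresholds for constant gain are $\sigma^{-1/2}$ and $\sigma^{-1}$.

(iii) For such regressors with $N=2$, the limiting radius solves an explicit scalar equation. It is continuous in the scaled learning rate for $k\le1$ and has a jump for $k>1$.

Section 2 formulates the problem, and Section 3 describes the geometry of high gain adaptation. Section 4 contains the three theorems. Examples and conclusions are given in Sections 5 and 6, and the supporting lemmas in Section 7.

## 2 Robust Optimal Tracking with a Variable Gain Critic

### 2.1 Problem formulation

The setting is that of [6], with unit control weighting. The nominal plant $\dot x=f(x)+g(x)u$, $|u_i|\le u_m$, is to follow $\dot x_d=H(x_d)$. With $e=x-x_d$, the augmented state $z=(e,x_d)$ obeys $\dot z=F(z)+G(z)u$. The optimal cost is

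$$V^*(z)=\inf_u\int_0^\infty \exp(-\gamma t)\big[d_M^2+e^TQe+\mathcal C(u)\big]dt,\qquad \mathcal C(u)=2u_m\sum_i\int_0^{u_i}\tanh^{-1}(s/u_m)\,ds,$$

where $\gamma>0$, $Q$ is positive definite, and $d_M(z)$ bounds a matched uncertainty. The critic $\hat W^T\vartheta(z)$, with $\hat W\in\mathbb R^N$ and $N\ge2$, generates the control, regressor and HJB error

$$\hat u=-u_m\tanh\frac{G^T\nabla\vartheta^T\hat W}{2u_m},\qquad \phi=\nabla\vartheta(F+G\hat u)-\gamma\vartheta,\qquad \hat e=\hat W^T\phi+d_M^2+e^TQe+\mathcal C(\hat u).\tag{1}$$

With $\nu=(1+|\phi|^2)^{-2}$, the update law of [6] reads

$$\dot{\hat W}=-\alpha(|\hat e|^k+l)\big[\nu\phi\hat e+(K_2-\sqrt\nu K_1\phi^T)\hat W\big]+\nabla\vartheta\,G\,\mathcal S.\tag{2}$$

Here $\mathcal S$ collects two switching terms, namely the stabilizing term and a signum correction.

This paper takes $K_1=0$ and $K_2=\sigma I$ with $0<\sigma\le1$, and studies (2) when its last term is zero. Let $W\ne0$ be the ideal weight vector and $\theta=\hat W-W$. Then

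$$\dot\theta=-a(\hat e)\big[\nu\phi\hat e+\sigma(\theta+W)\big],\qquad \hat e=\phi^T\theta+\rho,\qquad a(s)=\alpha|s|^k+\alpha_0,\tag{3}$$

where $k>0$ and $\alpha_0=\alpha l$. The remainder $\rho$ contains the approximation error and the part of $\hat e$ that is nonlinear in $\theta$. Both $\phi$ and $\rho$ are regarded as signals. The parameters $\alpha\ge0$ and $\alpha_0>0$ are treated as independent, so that $\alpha=0$ is the constant gain law.

**Assumption 1.** The signals are measurable, $|\phi|\le\phi_M$, and $|\rho|\le\delta\le\sqrt\sigma$. There are $T,\mu>0$ such that $\int_t^{t+T}\phi\phi^T\succeq\mu I$ for all $t\ge0$.

The sharp results use the following stronger assumption.

**Assumption 2.** The regressor is $C^1$ and $T$-periodic, its values span $\mathbb R^N$, and $\phi(t)^TW<0$ for all $t$. The remainder is measurable, with $|\rho|\le\delta\le\sigma$.

The sign is the one imposed by (1): at an exact solution, $-\phi^TW$ is the running cost.

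**Objective.** It is required to determine when the *residual radius*

$$\mathcal R=\sup\ \limsup_{t\to\infty}|\theta(t)|$$

is small. The supremum is taken, for fixed $\phi$, over all $|\rho|\le\delta$ and all absolutely continuous solutions of (3).

**Remark 1.** Upper bounds for (3) hold along any closed-loop trajectory that meets their assumptions and on which the last term of (2) vanishes or is switched off. Conversely, Lemma 7.1 realizes every regressor in Assumption 2, with $\rho=0$, inside the complete scheme (1)–(2). The lower bounds use only $\rho=0$, so they also give examples for the complete scheme.

### 2.2 Preliminaries

Let $\nu_0=(1+\phi_M^2)^{-2}$. Since $2\hat e(\hat e-\rho)\ge\hat e^2-\rho^2$, (3) gives

$$\frac{d}{dt}|\theta|^2\le-a(\hat e)\big[\nu_0\hat e^2-\delta^2+2\sigma|\theta|(|\theta|-|W|)\big].\tag{4}$$

The bracket is at least $\sigma$ when $|\theta|\ge r_0:=|W|+1$. Hence every centred ball of radius at least $r_0$ is forward invariant, and every solution enters the ball of radius $r_0$.

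The increasing function

$$P(s)=s\,a(s)=\alpha s^{k+1}+\alpha_0s,\qquad s\ge0,$$

is used throughout. It satisfies $P(ts)\le t^{k+1}P(s)$ for $t\ge1$. The letters $c,C$ denote positive constants independent of $\alpha,\alpha_0,\sigma,\delta$.

## 3 Background of High Gain Adaptation

### 3.1 Transport of the weight error

At high gain, $\theta$ is held near the moving hyperplane $\phi(t)^\perp$ and is carried along by parallel transport. For linear flows this idea belongs to adiabatic theory [13, 14].

Under Assumption 2, let $n=\phi/|\phi|$ and $\kappa=\nu|\phi|$. Let the $N\times(N-1)$ matrix $E(t)$ solve $\dot E=-n\dot n^TE$, starting from an orthonormal basis of $n(0)^\perp$. Its columns remain an orthonormal basis of $n(t)^\perp$. With $\psi=E^T\dot n$, one has $\dot n=E\psi$ and $\dot E=-n\psi^T$. In the coordinates $\theta=pn+Ey$, (3) becomes

$$\dot p=\psi^Ty-a(\hat e)\big[\kappa\hat e+\sigma(p+n^TW)\big],\qquad \dot y=-\psi p-\sigma a(\hat e)(y+E^TW).\tag{5}$$

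If $\psi^TY\equiv0$ on $[0,T]$, then $EY$ is constant and orthogonal to every $\phi(t)$. Therefore

$$\psi^TY\not\equiv0\ \text{ on }[0,T]\quad\text{for every }Y\ne0.\tag{6}$$

After one period the frame returns rotated by the *holonomy*

$$U=E(0)^TE(T)\in SO(N-1).$$

Put $q=k/(k+1)$. Two kinds of regressor are distinguished.

- The regressor is **balanced** if $-I$ lies in the closure of $\{U^i:i\ge0\}$.
- The regressor is **resonant** if $\ker(U-I)$ is spanned by one unit vector $v$ and
$$\int_0^Tw\,dt\ne0,\qquad\int_0^T\chi^qw\,dt\ne0,\qquad\text{where }w=W^TEv,\quad\chi=|\psi^Tv|/\kappa.\tag{7}$$

Neither property depends on the choice of $E(0)$.

### 3.2 Existing bounds in literature

For (3) with $\delta=0$, the Lyapunov bounds of [5, 6] are of order $|W|$, as is the bound from (4). They do not distinguish a trained critic from $\hat W=0$.

For constant gain $\alpha_0\ge1$, the worst decay rate under PE has order $1/\alpha_0$ [11]. The leakage supplies a forcing of order $\alpha_0\sigma$, so $\mathcal R\le C\sigma\alpha_0^2$ when $\delta=0$. This is the known case $\alpha=0$ of the next theorem.

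## 4 Residual Set of the Variable Gain-based Update Law

### 4.1 Persistently exciting regressors

**Theorem 4.1.** *Let Assumption 1 hold, and put*

$$\Lambda=\alpha\sigma^{(k+1)/2},\qquad r_1=\sigma(1+\alpha_0)^2+\delta+P(\delta).$$

*The following hold for (3), with constants depending only on $k,\phi_M,T,\mu,|W|$.*

*(a) $\mathcal R\le C(\sqrt\sigma+P(\sqrt\sigma))$.*

*(b) For each solution, $r=\limsup|\theta(t)|$ satisfies $r\le Cr_1$ or $r^{(1-k)/2}\le C\Lambda$.*

*(c) If $k<1$, then $\mathcal R\le C(r_1+\Lambda^{2/(1-k)})$. If $k\ge1$ and $\Lambda\le c$, then $\mathcal R\le Cr_1$.*

*Proof.* The standard excitation window argument (see, e.g., [12]) is applied on windows where $|\theta|$ is nearly maximal. It may be assumed that $r>\sigma$. Set

$$\eta^2=(\delta^2+4\sigma r|W|)/\nu_0,$$

so that $\delta\le\eta$ and $\sigma\le C\eta$. For large $t$, $|\theta|\le\min(2r,r_0)$, and (4) gives

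$$\frac d{dt}|\theta|^2\le-\nu_0a(\hat e)(\hat e^2-\eta^2).$$

Choose $t_j\to\infty$ with $|\theta(t_j)|\to r$. All integrals below are over $[t_j-T,t_j]$. By the definition of $r$,

$$\limsup_j\int a(\hat e)(\hat e^2-\eta^2)\le0.$$

Since $a(\hat e)(3\eta^2-\hat e^2)\le3\eta^2a(2\eta)$ pointwise, it follows for large $j$ that

$$\int a(\hat e)(\hat e^2+\eta^2)=2\int a(\hat e)(\hat e^2-\eta^2)+\int a(\hat e)(3\eta^2-\hat e^2)\le4T\eta^2a(2\eta).\tag{8}$$

Splitting at $|\hat e|=2\eta$ shows that $\int\hat e^2\le8T\eta^2$. Also,

$$|\dot\theta|\le Ca(\hat e)(|\hat e|+\eta)\le Ca(\hat e)(\hat e^2+\eta^2)/\eta,$$

so (8) gives $\int|\dot\theta|\le CP(\eta)$. Now take $L_2$ norms over the window in the identity

$$\phi(t)^T\theta(t_j)=\hat e(t)-\rho(t)+\phi(t)^T\big(\theta(t_j)-\theta(t)\big).$$

By PE, $r\le C(\eta+P(\eta))$. As $\eta\le C\sqrt\sigma$, this proves (a).

Using instead $\eta\le C\max(\delta,\sqrt{\sigma r})$,

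$$r\le C\big(\delta+P(\delta)\big)+C(1+\alpha_0)\sqrt{\sigma r}+C\Lambda r^{(k+1)/2}.$$

One of the three terms is at least $r/3$, which proves (b).

For $k<1$, (c) is immediate. For $k\ge1$ one has $r^{(1-k)/2}\ge r_0^{(1-k)/2}$, so the second alternative in (b) is impossible when $\Lambda$ is small. ∎

### 4.2 Periodic regressors and the parity law

Let $h>0$ solve $P(h)=1$, and define

$$h'=\sigma/h,\qquad\varepsilon=h+h',\qquad\beta=\alpha h^{k+1}\in[0,1).$$

Then

$$P(th)=\beta t^{k+1}+(1-\beta)t.\tag{9}$$

Consequently, $P(\sigma)\to0$ exactly when $h'\to0$. Likewise, $P(\sqrt\sigma)$ tends to $0$ or $\infty$ exactly when $\sqrt\sigma/h$ does.

A sequence of parameters is called a *high gain sequence* if $\varepsilon\to0$, $\beta\to\beta_*$ and $h/\varepsilon\to\lambda$ for some $\beta_*,\lambda\in[0,1]$. For such a sequence, let $\Gamma(\xi)=\beta_*|\xi|^k+1-\beta_*$, and let $\xi=\xi(t,Y)$ solve

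$$\kappa(t)\,\xi\,\Gamma(\xi)=\psi(t)^TY.\tag{10}$$

This solution is unique, continuous, and odd in $Y$. Define

$$\Phi(Y)=\int_0^T\Big[\lambda\frac{\psi\,\xi}{|\phi|}+(1-\lambda)\Gamma(\xi)(Y+E^TW)\Big]dt,\tag{11}$$

$$\Pi(Y)=Y^T\Phi(Y)=\int_0^T\Gamma(\xi)\Big[\lambda\nu\xi^2+(1-\lambda)\big(|Y|^2+W^TEY\big)\Big]dt.\tag{12}$$

By Lemma 7.3, one period maps $Y=E(0)^T\theta$ to $U(Y-\varepsilon\Phi(Y))+o(\varepsilon)$.

**Theorem 4.2.** *Fix $k$, $W$ and $\phi$, and let Assumption 2 hold. Consider (3) along any sequence of parameters $(\alpha,\alpha_0,\sigma,\delta)$ with $\sigma\to0$.*

*(i) If $\phi$ is balanced, then $\mathcal R\to0$ if and only if $\alpha\sigma^{k+1}+\alpha_0\sigma\to0$.*

*(ii) If $\phi$ is resonant, then $\mathcal R\to0$ when $\alpha\sigma^{(k+1)/2}+\alpha_0\sqrt\sigma\to0$, and $\liminf\mathcal R>0$ when this quantity tends to infinity.*

*(iii) Give the $T$-periodic regressors in Assumption 2 the $C^1$ topology. For odd $N$, the balanced ones form a dense $G_\delta$ set. For even $N$, the resonant ones form an open dense set.*

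*Proof.* The quantities in (i) and (ii) are $P(\sigma)$ and $P(\sqrt\sigma)$. Statement (iii) is Lemma 7.5.

**Case (i): balanced regressor.** Necessity follows from Lemma 7.2. For sufficiency, let $h'\to0$. It is enough to show that every subsequence has a further subsequence on which $\mathcal R\to0$. If $h$ stays away from zero along a subsequence, then $P(\sqrt\sigma)\to0$ there, and Theorem 4.1(a) applies. Otherwise, pass to a high gain sequence.

In (12), $\Gamma(\xi)$ is even in $Y$, so the term containing $W$ is odd. By (6),

$$\Pi(Y)+\Pi(-Y)=2\int_0^T\Gamma(\xi)\big[\lambda\nu\xi^2+(1-\lambda)|Y|^2\big]dt>0\qquad(Y\ne0).$$

The closure $\mathcal G$ of the powers of $U$ is a compact group. Every weak limit of the empirical measures of these powers is invariant under $\mathcal G$, and is therefore its Haar measure $dS$. Hence, uniformly for $|Y|\le r_0$,

$$\frac1J\sum_{i=0}^{J-1}\Pi(U^iY)\longrightarrow\int_{\mathcal G}\Pi(SY)\,dS=\frac12\int_{\mathcal G}\big[\Pi(SY)+\Pi(-SY)\big]dS,$$

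where the equality uses $-I\in\mathcal G$. The limit is continuous, and positive for $Y\ne0$. Thus, for each $s>0$, some $J$ makes the sum positive on $s\le|Y|\le r_0$. Lemma 7.4(a) gives $\limsup\mathcal R\le s$, and $s$ is arbitrary.

**Case (ii): resonant regressor.** The first claim is Theorem 4.1(a). For the second, suppose that $P(\sqrt\sigma)\to\infty$ but $\mathcal R\to0$ along a subsequence. Lemma 7.2 gives $h'\to0$, and (9) gives $h/h'=h^2/\sigma\to0$. A further subsequence is therefore a high gain sequence with $\lambda=0$. For $s>0$,

$$v^T\Phi(sv)=\int_0^T\Gamma(\xi(t,sv))\,(s+w)\,dt.$$

If $\beta_*<1$, this tends to $(1-\beta_*)\int w$ as $s\downarrow0$. If $\beta_*=1$, it equals $s^q\int\chi^q(s+w)$. Replacing $v$ by $-v$ reverses $w$ and preserves $\chi$. By (7), the sign of $v$ and a small $s_1>0$ can thus be chosen so that $v^T\Phi(s_1v)<0$. Lemma 7.4(b) gives $\liminf\mathcal R\ge s_1$, a contradiction. ∎

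**Remark 2.** Parity enters because a rotation of an odd-dimensional space has an axis. For even $N$, the error injected by the leakage accumulates along that axis from one period to the next. For a balanced regressor it cancels to leading order. By Theorem 4.1(a) and Lemma 7.2, the two thresholds are the smallest and the largest possible under Assumption 2.

### 4.3 The critical learning rate for two weights

For $N=2$, one has $U=1$ and $v=\pm1$. Suppose that $\int\chi^qw\ne0$, and choose $v$ so that the three integrals

$$I_1=\int_0^T\nu\chi^{2-q}dt,\qquad I_2=\int_0^T\chi^qdt,\qquad I_3=-\int_0^T\chi^qw\,dt$$

are positive. Define

$$\Theta(s)=s^{\frac{k-1}{k+1}}(I_3-I_2s),\qquad\Lambda_c=\Big(I_1\big/\sup_{s>0}\Theta(s)\Big)^{(k+1)/2}.$$

Let $r_*(\Lambda)$ be the largest positive root of

$$\Lambda^{2/(k+1)}\Theta(s)=I_1,\tag{13}$$

or zero if there is none.

**Theorem 4.3.** *Let $N=2$, let Assumption 2 hold, and suppose $\int\chi^qw\ne0$. Fix $\Lambda>0$ with $\Lambda\ne\Lambda_c$. Take $\alpha=\Lambda\sigma^{-(k+1)/2}$ and $\alpha_0\le1$ in (3). Then $\mathcal R\to r_*(\Lambda)$ as $\sigma\to0$. Moreover:*

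*(a) If $k<1$, then $\Lambda_c=0$, and $r_*\sim(I_3/I_1)^{\frac{1+k}{1-k}}\Lambda^{\frac2{1-k}}$ as $\Lambda\to0$.*

*(b) If $k=1$, then $\Lambda_c=I_1/I_3$ and $r_*=(I_3/I_2)\max\{0,1-\Lambda_c/\Lambda\}$.*

*(c) If $k>1$ and $\Lambda<\Lambda_c$, then $c\sigma\le\mathcal R\le C\sigma$ for small $\sigma$. If $k>1$ and $\Lambda>\Lambda_c$, then*

$$r_*>\frac{k-1}{2k}\,\frac{I_3}{I_2}.$$

*Proof.* The equation for $h$ is $\Lambda(h/\sqrt\sigma)^{k+1}+\alpha_0h=1$. The parameters therefore form a high gain sequence with $\beta_*=1$ and $(1-\lambda)/\lambda=\Lambda^{2/(k+1)}$. By (10), $|\xi(t,sv)|=(|s|\chi)^{1-q}$. Then (11) gives

$$v^T\Phi(sv)=\lambda I_1\operatorname{sgn}(s)|s|^{1-q}+(1-\lambda)|s|^q(I_2s-I_3).$$

This is negative for $s<0$. For $s>0$ it equals $\lambda s^{1-q}[I_1-\Lambda^{2/(k+1)}\Theta(s)]$. Hence $\Pi(Y)>0$ for $|Y|>r_*$, and Lemma 7.4(a) with $J=1$ gives $\limsup\mathcal R\le r_*$.

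On $(0,I_3/I_2)$, the function $\Theta$ is strictly decreasing if $k\le1$. If $k>1$, it increases up to $s=\frac{k-1}{2k}I_3/I_2$ and then decreases. Since $\Lambda\ne\Lambda_c$, a positive $r_*$ lies in the interior of the decreasing branch. Thus $v^T\Phi(sv)<0$ just below $r_*$, and Lemma 7.4(b) gives $\liminf\mathcal R\ge r_*$. The statements about $r_*$ follow from (13).

Finally, let $k>1$ and $\Lambda<\Lambda_c$. Then $\mathcal R\to0$, which excludes the second alternative in Theorem 4.1(b). Hence $\mathcal R\le Cr_1\le C\sigma$. Lemma 7.2 gives the lower bound. ∎

**Remark 3.** Part (a) shows that the exponent $2/(1-k)$ in Theorem 4.1(c) is sharp. Thus $k=1$ is the smallest exponent for which the $O(\sigma)$ bound holds throughout $\alpha\le c\sigma^{-(k+1)/2}$.

**Remark 4.** The benefit proved here is tolerance to a large $\alpha$. By Lemma 7.2, no choice of gain improves on the order $\sigma$, which a moderate constant gain already attains. The offset $\alpha l$ must itself respect the constant gain threshold, so the benefit requires $l$ to shrink as $\alpha$ grows.

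## 5 Results for Two Examples

Both examples take $\alpha_0\le1$ and $\delta\le\sigma$. They use $k=1.4$, one of the exponents simulated in [6].

### 5.1 Two weights

Let $W=(-1,0)^T$ and $\phi=(\cos\omega,\sin\omega)^T$, where $\omega=\pi/4+b\sin t$ and $0<b<\pi/4$. Then $\chi=4b|\cos t|$ and $w=-\sin\omega<0$, so $\phi$ is resonant. By symmetry,

$$\frac{I_3}{I_2}=\frac{\int_0^{2\pi}|\cos t|^q\cos(b\sin t)\,dt}{\sqrt2\int_0^{2\pi}|\cos t|^q\,dt}>\frac12.$$

For $\alpha=\Lambda\sigma^{-1.2}$, the residual radius has order $\sigma$ when $\Lambda<\Lambda_c$. Its limit exceeds $|W|/14$ as soon as $\Lambda>\Lambda_c$, and exceeds $|W|/2$ for large $\Lambda$.

### 5.2 Three weights

Take the frequency and discount used in [6], with $x_d=(\cos7t,\sin7t)^T$ and $\gamma=0.1$. Let $W=(1,0,0)^T$ and, on $e=0$,

$$\vartheta=(x_{d1}^2+x_{d2}^2,\ x_{d1}^2-x_{d2}^2,\ 2x_{d1}x_{d2})^T.$$

Then $\phi=\dot\vartheta-\gamma\vartheta$ satisfies $\phi^TW=-\gamma$. It traces a circular cone whose half-angle has cosine

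$$\gamma/\sqrt{2\gamma^2+196}=1/(99\sqrt2).$$

By the classical formula for transport around a circle of latitude, $U$ is a rotation through $\pm2\pi/(99\sqrt2)$. This is an irrational multiple of $2\pi$, so $\phi$ is balanced. The residual radius therefore vanishes exactly when $\alpha=o(\sigma^{-2.4})$.

## 6 Conclusion

The admissible learning rate has been determined for the variable gain weight dynamics with scalar leakage and generic periodic excitation. It is governed by the holonomy of the regressor, and hence by the parity of the number of weights. For two weights and $k>1$, learning fails abruptly at an explicit critical rate.

The results concern the worst-case weight error. They do not bound the tracking error or treat active switching terms. The periodic solutions behind the lower bound in Theorem 4.2(ii) are not claimed to be attracting.

## 7 Appendices

**Lemma 7.1.** *For every $(\phi,W)$ in Assumption 2, there are a tracking problem and a $C^1$ critic with $V^*=W^T\vartheta$ such that every solution of (3) with $\rho=0$ is the weight error of a nominal closed-loop solution of (1)–(2).*

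*Proof.* Let $A$ generate the planar rotation of period $T$. Take $f(x)=H(x)=Ax$, $g=I_2$ and $|x_d(0)|=1$. Define $\vartheta_d$ and $d_M^2$ as functions of $x_d$, positively homogeneous of degree two, by

$$\vartheta_d(x_d(t))=-\int_0^\infty\exp(-\gamma s)\phi(t+s)\,ds,\qquad d_M^2(x_d(t))=-\phi(t)^TW.$$

Then $\frac d{dt}\vartheta_d-\gamma\vartheta_d=\phi$. Also $V^*=W^T\vartheta_d(x_d)+V_0(e)$, where $V_0$ is the optimal cost for $\dot e=Ae+u$ without the term $d_M^2$.

That cost is jointly convex in the initial error and the control, so $V_0$ is convex. For a fixed control it is quadratic in the initial error, with Hessian independent of the control. Hence $V_0-C|e|^2$ is concave for large $C$. These two properties give $V_0\in C^1$. Since $V_0\ge0=V_0(0)$, one has $\nabla V_0(0)=0$.

Put $\vartheta=\vartheta_d+WV_0/|W|^2$, so that $W^T\vartheta=V^*$. On $e=0$ one has $\nabla\vartheta\,G=0$. Thus $\hat u=0$, the last term of (2) vanishes, and $e\equiv0$ solves the error equation. Along this solution the regressor is $\phi(t)$, and $\hat e=\hat W^T\phi+d_M^2=\phi^T\theta$. ∎

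**Lemma 7.2.** *Under Assumption 2, $\mathcal R\ge c\min\{1,\sigma+P(\sigma)\}$, where $c$ depends only on $k,\phi,W$.*

*Proof.* Since $\phi$ spans $\mathbb R^N$, $E^TW\not\equiv0$. Choose $c_0>0$, a unit vector $Y_0$ and an interval $\mathcal I\subset[0,T]$ of positive length such that $|\theta|\le c_0$ implies

$$W^T(\theta+W)\ge2c_0,\qquad\phi^T(\theta+W)\le-2c_0\ \text{ for all }t,\qquad Y_0^TE^T(\theta+W)\ge c_0\ \text{ on }\mathcal I.$$

Choose $c_1\in(0,1]$ with $c_1\kappa\max(|W|,|\phi|)\le c_0$ for all $t$. Take any solution with $\rho=0$, and suppose that $|\theta|\le r\le c_0$ for all large $t$. It suffices to show that $r\ge c\sigma$ and $r\ge cP(\sigma)$.

Whenever $\hat e\le c_1\sigma$, the sign $W^T\phi<0$ gives

$$\frac d{dt}W^T\theta=-a(\hat e)\big[\nu W^T\phi\,\hat e+\sigma W^T(\theta+W)\big]\le-\alpha_0c_0\sigma.$$

As $\theta$ is bounded, $\hat e>c_1\sigma$ at arbitrarily late times. Hence $r\ge c\sigma$.

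At $\hat e=c_1\sigma$,

$$\dot{\hat e}=\dot\phi^T\theta-a(\hat e)\big[\nu|\phi|^2\hat e+\sigma\phi^T(\theta+W)\big]\ge-Cr+c_0c_1^kP(\sigma).$$

Thus either $r\ge cP(\sigma)$, or $\hat e$ cannot cross this level downwards. In the latter case $\sigma a(\hat e)\ge c_1^kP(\sigma)$ for all large $t$. Applying (5) to $\theta(\cdot+jT)$ with $j$ large then gives

$$Y_0^T\dot y\le Cr-c_0c_1^kP(\sigma)\quad\text{on }\mathcal I.$$

Since $|y|\le r$, integration over $\mathcal I$ again yields $r\ge cP(\sigma)$. ∎

The next lemma is a singular perturbation estimate of Tikhonov type [15]. A direct proof is given because the fast equation need not be exponentially stable.

**Lemma 7.3.** *Let Assumption 2 hold. There is a constant $M$ such that, far enough along a high gain sequence, the set*

$$\mathcal K=\{\theta:|\theta|\le r_0+1,\ |n(0)^T\theta|\le Mh\}$$

*contains $\theta(jT)$ for every solution and all large $j$. If $\theta(0)\in\mathcal K$ and $Y=E(0)^T\theta(0)$, then $|p|\le Mh$ and $y=Y+O(\varepsilon)$ on $[0,T]$, and*

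$$E(0)^T\theta(T)=U\big(Y-\varepsilon\Phi(Y)\big)+o(\varepsilon).\tag{14}$$

*The estimates are uniform over solutions and remainders. They also hold, uniformly in $0\le\eta\le\varepsilon$, with $a$ replaced by $a_\eta(s)=\alpha\max(|s|,\eta h)^k+\alpha_0$.*

*Proof.* The scaled gain $\hat\Gamma(\xi)=h\,a_\eta(h\xi)$ is positive, is at least $1$ for $|\xi|\ge1$, and converges locally uniformly to $\Gamma$. The consequences of (4) remain valid, because they use only $a_\eta\ge\alpha_0$.

Put $\zeta=p/h$ and $\hat\xi=\hat e/h=|\phi|\zeta+\rho/h$, where $|\rho|/h\le h'$. Then (5) reads

$$h\dot\zeta=\psi^Ty-\hat\Gamma(\hat\xi)\big[\kappa\hat\xi+h'(p+n^TW)\big],\qquad\dot y=-h\psi\zeta-h'\hat\Gamma(\hat\xi)(y+E^TW).\tag{15}$$

Both $|\phi|$ and $\kappa$ are bounded away from zero. A fixed large $M$ therefore gives $h\frac d{dt}|\zeta|\le-1$ whenever $|\zeta|\ge M$, $|\theta|\le r_0+1$ and $h'\le1$. This proves the assertions about $\mathcal K$ and $p$. It also shows that $\dot y=O(\varepsilon)$ for solutions starting in $\mathcal K$.

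To prove (14) uniformly, take any sequence of such solutions, and pass to a subsequence with $Y\to Y_*$. Fix $t\in(0,T]$. The functions $s\mapsto\zeta(t+hs)$, for $-t/h\le s\le0$, are uniformly bounded and uniformly Lipschitz. By Arzelà–Ascoli they have locally uniform limit points, each of which is a bounded solution on $(-\infty,0]$ of

$$\frac{d\zeta}{ds}=\psi(t)^TY_*-\kappa(t)\,|\phi(t)|\zeta\,\Gamma(|\phi(t)|\zeta).$$

The right side is strictly decreasing in $\zeta$ and has one zero. Every solution other than this equilibrium is unbounded in backward time. Hence $|\phi(t)|\zeta(t)\to\xi(t,Y_*)$ for every $t\in(0,T]$.

Dominated convergence in (15) now gives $(y(T)-Y)/\varepsilon\to-\Phi(Y_*)$. Since $\Phi$ is continuous and $E(0)^T\theta(T)=Uy(T)$, (14) follows. ∎

**Lemma 7.4.** *Under Assumption 2, the following hold along a high gain sequence.*

*(a) Let $s>0$ and $J\ge1$. If $\sum_{i=0}^{J-1}\Pi(U^iY)>0$ for $s\le|Y|\le r_0$, then $\limsup\mathcal R\le s$.*

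*(b) Let $\ker(U-I)$ be spanned by a unit vector $v$. If $v^T\Phi(s_1v)<0$ for some $s_1>0$, then $\liminf\mathcal R\ge s_1$.*

*Proof.* (a) Let $Y_j=E(0)^T\theta(jT)$, with $j$ large. Iterating (14) gives

$$|Y_{j+J}|^2=|Y_j|^2-2\varepsilon\sum_{i=0}^{J-1}\Pi(U^iY_j)+o(\varepsilon).$$

While $|Y_j|\ge s$, each block of $J$ periods thus lowers $|Y_j|^2$ by at least $c\varepsilon$. Throughout any block, $|\theta(t)|=|Y_j|+O(\varepsilon)$. Hence $\mathcal R\le s+O(\varepsilon)$.

(b) By (12), $v^T\Phi(sv)>0$ for $s\ge r_0$, so $s_1<r_0$. Take $\rho=0$ and the gain $a_\eta$ with $0<\eta\le\varepsilon$. This gain is locally Lipschitz, so the period map is well defined and continuous.

Write $\theta(0)=pn(0)+E(0)(sv+Z)$ with $Z\perp v$, and consider the compact convex set

$$\mathcal D=\{(p,s,Z):|p|\le Mh,\ s_1\le s\le r_0,\ |Z|\le\sqrt\varepsilon\}.$$

It lies in $\mathcal K$ for small $\varepsilon$. By Lemma 7.3, the coordinates after one period satisfy

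$$|p^+|\le Mh,\qquad s^+=s-\varepsilon v^T\Phi(sv)+o(\varepsilon),\qquad Z^+=UZ+O(\varepsilon).$$

The increment of $s$ is $O(\varepsilon)$ and points inwards near both endpoints, so $s^+\in[s_1,r_0]$. Also, $I-U$ is invertible on $v^\perp$. For small $\varepsilon$, the continuous map

$$(p,s,Z)\mapsto\big(p^+,\ s^+,\ (I-U)^{-1}(Z^+-UZ)\big)$$

therefore sends $\mathcal D$ into itself. Brouwer's theorem gives a fixed point, at which $Z^+=Z$. This is a $T$-periodic solution with $|\theta(0)|\ge s_1$.

Now let $\eta\downarrow0$ with the other parameters fixed. By Arzelà–Ascoli, a subsequence of these solutions converges to a $T$-periodic solution of (3) with $|\theta(0)|\ge s_1$. ∎

**Lemma 7.5.** *Statement (iii) of Theorem 4.2 holds.*

*Proof.* The regressors in Assumption 2 form an open subset of the $T$-periodic $C^1$ functions. Locally, $E(0)$ can be chosen continuously in $\phi$, and then $E$, $\psi$ and $U$ are continuous in $\phi$.

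It is first shown that small perturbations move $U$ in every direction. Let $b:(0,T)\to\mathbb R^{N-1}$ be smooth with compact support, and put $\phi_\eta=\phi+\eta|\phi|Eb$ on $[0,T]$. At $\eta=0$ one has $\partial_\eta n=Eb$ and $n^T\partial_\eta E=-b^T$. Differentiating $\dot E=-n\psi^T$ then gives

$$\frac d{dt}\big(E^T\partial_\eta E\big)=\psi b^T-b\psi^T,\qquad\text{so}\qquad U^T\partial_\eta U=\int_0^T(\psi b^T-b\psi^T)\,dt.$$

A skew matrix $S$ orthogonal to all these integrals satisfies $S\psi\equiv0$, and so $S=0$ by (6). Finitely many perturbations therefore span the tangent space of $SO(N-1)$. By the submersion theorem, the holonomies of any neighbourhood of $\phi$ cover a neighbourhood of $U$.

**Case (i): $N$ odd.** Consider the matrices in $SO(N-1)$ whose rotation angles, together with $2\pi$, are rationally independent. They are dense. By Kronecker's theorem, the powers of each are dense in a torus containing $-I$. Balanced regressors are thus dense. They form the $G_\delta$ set

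$$\bigcap_{m\ge1}\bigcup_{i\ge0}\{\phi:\|U^i+I\|<1/m\}.$$

**Case (ii): $N$ even.** Every matrix in $SO(N-1)$ has the eigenvalue $1$, which is simple on an open dense set. On that set $v$ is continuous up to sign, so resonance is an open condition. It remains to arrange (7) by perturbations that preserve $U$.

By (6), $\dot w=-(W^Tn)\psi^Tv\not\equiv0$. Reparametrize $\phi$ by the new time $t+\eta b(t)$, where $b$ is now scalar, smooth and compactly supported in $(0,T)$. This preserves $U$ and changes $\int w$ by $-\eta\int\dot w\,b$. Hence $\int w$ can be made nonzero.

Next choose an interval on which $w\dot w\ne0$ and $|\phi|$ stays on one closed side of $1/\sqrt3$. The function $\kappa=|\phi|/(1+|\phi|^2)^2$ strictly decreases as $|\phi|$ moves away from $1/\sqrt3$. A small rescaling of $\phi$ supported in this interval therefore increases $\chi$ there, while $n$, $E$, $U$ and $w$ are unchanged. Since $w$ has one sign on the interval, $\int\chi^qw$ changes and can also be made nonzero. ∎

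## References

[1] Abu-Khalaf, M., Lewis, F.L.: 'Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach', *Automatica*, 2005, 41, pp. 779–791

[2] Vamvoudakis, K.G., Lewis, F.L.: 'Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem', *Automatica*, 2010, 46, pp. 878–888

[3] Modares, H., Lewis, F.L.: 'Optimal tracking control of nonlinear partially-unknown constrained-input systems using integral reinforcement learning', *Automatica*, 2014, 50, pp. 1780–1792

[4] Dierks, T., Jagannathan, S.: 'Optimal control of affine nonlinear continuous-time systems', *Proc. American Control Conference*, 2010, pp. 1568–1573

[5] Liu, D., Yang, X., Wang, D., Wei, Q.: 'Reinforcement-learning-based robust controller design for continuous-time uncertain nonlinear systems subject to input constraints', *IEEE Trans. Cybern.*, 2015, 45, pp. 1372–1385

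[6] Mishra, A., Ghosh, S.: 'Variable gain gradient descent-based reinforcement learning for robust optimal tracking control of uncertain nonlinear system with input-constraints', arXiv:1911.04157

[7] Mishra, A., Ghosh, S.: 'Critic-only integral reinforcement learning driven by variable gain gradient descent for optimal tracking control', arXiv:1911.04153

[8] Ioannou, P.A., Kokotović, P.V.: 'Instability analysis and improvement of robustness of adaptive control', *Automatica*, 1984, 20, pp. 583–594

[9] Narendra, K.S., Annaswamy, A.M.: 'A new adaptive law for robust adaptation without persistent excitation', *IEEE Trans. Autom. Control*, 1987, 32, pp. 134–145

[10] Sondhi, M.M., Mitra, D.: 'New results on the performance of a well-known class of adaptive filters', *Proc. IEEE*, 1976, 64, pp. 1583–1597

[11] Chitour, Y., Mason, P., Prandi, D.: 'Worst exponential decay rate for degenerate gradient flows subject to persistent excitation', arXiv:2006.02935

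[12] Rueda-Escobedo, J.G., Moreno, J.A.: 'Non-linear gradient algorithm for parameter estimation: extended version', arXiv:1509.02559

[13] Kato, T.: 'On the adiabatic theorem of quantum mechanics', *J. Phys. Soc. Japan*, 1950, 5, pp. 435–439

[14] Avron, J.E., Fraas, M., Graf, G.M., Grech, P.: 'Adiabatic theorems for generators of contracting evolutions', *Commun. Math. Phys.*, 2012, 314, pp. 163–191

[15] Khalil, H.K.: *Nonlinear Systems*, 3rd edn., Prentice Hall, 2002
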